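# The cost of keeping a point dominated in inverse multi-objective linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least modification of a criteria matrix that makes a given point weakly efficient, measured by the sum of the row $\ell_p$-norms, can be found by convex optimization. The resulting matrix may, however, make every feasible point weakly efficient. This paper adds the requirement that one prescribed point stays dominated, for $k$ objectives and a full-dimensional polyhedron in $\mathbb R^n$ with $m$ constraints. If the prescribed point is interior, the requirement excludes only these trivial matrices, and the optimal value is unchanged for $k\le n$. For $k>n$, we prove that the value is NP-hard to approximate within $2^{L^{1-\varepsilon}}$, where $L$ is the binary input size. It can be approximated within a factor 3 by solving $mk^{O(k-n)}$ convex problems, and under the exponential time hypothesis the exponent of the running time must grow linearly with $k-n$. If the prescribed point may lie on the boundary, the same NP-hardness of approximation holds for two objectives.

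**Keywords** Multi-objective linear programming · Inverse optimization · Complete efficiency · Inapproximability

## 1 Introduction

A multi-objective linear program (MOLP) minimizes several linear functions over a polyhedron. We call a feasible point dominated if another feasible point is strictly better in every objective, and weakly efficient otherwise. The model is useful because it separates these two kinds of points.

Inverse optimization starts from a solution and adjusts the data until that solution is optimal. It was studied for shortest paths by Burton and Toint [5], and for linear programs by Zhang and Liu [17] and Ahuja and Orlin [1]. Multi-objective versions include discrete problems [13,14] and the estimation of parameters from observed decisions [6,8]. Naghavi et al. [12] considered inverse multi-objective linear programming (IMOLP), which asks for the nearest criteria matrix under which a given point $\hat x$ is weakly efficient. They proved that it suffices to modify one objective, and that $k$ convex problems solve an instance with $k$ objectives.

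This paper concerns the matrices returned by that model. It is noted in [12] that an interior $\hat x$ leads to an uninformative answer, under which all feasible points are weakly efficient. We call such a matrix *trivial*; it is the weak form of complete efficiency [3]. Trivial answers also occur at boundary points. In fact, the optimal matrix in the numerical example of [12] is trivial (see Sect. 4.3). The single-objective analogue is the zero cost vector, which is commonly excluded by a normalization [7].

We therefore require that a prescribed point $x'$ stays dominated. For an interior $x'$, this says exactly that the new matrix is not trivial, so no weaker requirement removes the defect. In this case the optimal value of [12] is unchanged if $k\le n$, where $n$ is the dimension of the feasible region. If $k>n\ge2$, the value can increase by an arbitrary factor, $k-n+1$ objectives may have to be modified, and even a nearly exponential approximation ratio is NP-hard to achieve. For a boundary point $x'$, this hardness begins at $k=2$.

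The closest hardness results known to us concern inverse problems with partially specified targets or restricted modifications [4,9], and bilevel linear programs [15,18]. Here the target is a single point, no entry of the matrix is bounded, and all the hard instances are feasible. Our reductions place a problem of optimization over an efficient set, whose non-convexity is classical [16], at a very small scale inside the inverse problem. We are not aware of earlier complexity results for the model studied here.

Section 2 collects notation and known results, and Sect. 3 settles the case of one objective. Section 4 proves the structural results and the lower bounds, and then gives an algorithm and an example. Section 5 contains concluding remarks.

## 2 Preliminaries

Objectives, constraint normals and weights are row vectors, while points and directions are column vectors. Inequalities between vectors hold in every component, and $\mathbf 1$ is the all-one column. Consider

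$$\min\{Cx\mid x\in S\},\qquad S=\{x\in\mathbb R^n\mid Ax\ge b\},$$

where $C$ has rows $c_1,\dots,c_k$ and $A$ has non-zero rows $a_1,\dots,a_m$. The set of weakly efficient points is $S_{we}(C)$. Throughout, $S$ has non-empty interior, and $\hat x$ is a boundary point of $S$ that is dominated under $C$. Let

$$I(\hat x)=\{r\mid a_r\hat x=b_r\},\quad \hat K=\operatorname{cone}\{a_r\mid r\in I(\hat x)\},\quad W=\{w\in\mathbb R^k\mid w\ge0,\ w\mathbf 1=1\}.$$

The conic hull of the empty set is $\{0\}$. We fix $1\le p\le\infty$, with conjugate exponent $q$. The *cost* of a matrix $\hat C$ is $\|C-\hat C\|=\sum_i\|c_i-\hat c_i\|_p$, and the value of IMOLP is

$$\rho^*=\min\{\|C-\hat C\|\mid \hat x\in S_{we}(\hat C)\}.$$

**Lemma 1** [12, Lemma 2] *We have $\hat x\in S_{we}(\hat C)$ if and only if $w\hat C\in\hat K$ for some $w\in W$. The same holds at every feasible point, with its own cone of active constraints.*

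Let $K_j=\hat K+\operatorname{cone}\{-c_i\mid i\ne j\}$. By Lemma 1, replacing $c_j$ by any element of $K_j$ makes $\hat x$ weakly efficient. Let $C^j$ be obtained by choosing an element nearest to $c_j$ in the $\ell_p$-norm.

**Theorem 1** [12, Theorems 2 and 3] $\rho^*=\min_j\|C-C^j\|$.

**Definition 1** A matrix $\hat C$ is *trivial* if $S_{we}(\hat C)=S$.

No constraint is active at an interior point. By Lemma 1 and Gordan's theorem, each of the following is therefore equivalent to triviality:

i) some interior point of $S$ is weakly efficient;

ii) $w\hat C=0$ for some $w\in W$;

iii) there is no $z$ with $\hat Cz>0$.

For a prescribed point $x'\in S$, the problem of this paper is

$$\nu(x')=\inf\{\|C-\hat C\|\mid \hat x\in S_{we}(\hat C),\ x'\notin S_{we}(\hat C)\}.\tag{1}$$

Clearly $\nu(x')\ge\rho^*$.

## 3 The single-objective problem

With one objective, the additional requirement costs nothing whenever it can be met.

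**Proposition 1** *If $k=1$ and Problem (1) is feasible, then $\nu(x')=\rho^*$.*

*Proof* Let $\hat c$ attain $\rho^*$ and let $c'$ be feasible for (1). Both are minimized over $S$ at $\hat x$, and $c'x'>c'\hat x$. Hence $\hat c+tc'$ is feasible for (1) for every $t>0$. Let $t\to0$. □

## 4 The multi-objective problem

The proof above uses the convexity of the set of cost vectors for which $\hat x$ is optimal. This convexity is lost with several objectives. We first describe what remains of Theorem 1, then prove the lower bounds, and finally present the algorithm.

### 4.1 Problem formulation and characteristics

For an interior point $x'$, the feasible set of (1) is

$$\mathcal E=\{\hat C\mid \hat x\in S_{we}(\hat C),\ \hat C\text{ is not trivial}\}.$$

It does not depend on $x'$, and we denote the corresponding value by $\nu^*$. The set $\mathcal E$ is non-empty, since all rows may be taken equal to one active $a_r$. We call the matrices in its closure *admissible*. Thus $\nu^*$ is attained by an admissible matrix.

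The next lemma describes these matrices. Its proof converts each of them into a member of $\mathcal E$ by an arbitrarily small perturbation.

**Lemma 2** *A matrix $\hat C$ is admissible if and only if $\hat x\in S_{we}(\hat C)$ and there are $z\ne0$ and $r\in I(\hat x)$ such that*

$$\hat Cz\ge0,\qquad a_rz\ge0.\tag{2}$$

*In particular, $\hat C$ is admissible if $\hat x\in S_{we}(\hat C)$ and $\operatorname{rank}\hat C<n$.*

*Proof* The stated conditions define a closed set, because $\hat K$ is closed, $W$ is compact and $z$ can be normalized. If $\hat C\in\mathcal E$, choose $z$ with $\hat Cz>0$ and $w\in W$ with $w\hat C\in\hat K$. Then $w\hat Cz>0$, so $a_rz>0$ for some $r\in I(\hat x)$. This proves necessity.

For sufficiency we may assume that $\hat C$ is trivial, say $w\hat C=0$ with $w\in W$. For $t>0$ put

$$a'=a_r+tz^T,\qquad M_t=I_n-\frac{t\,a'^Tz^T}{\|a'\|_2^2},\qquad \hat C_t=(\hat C+t\mathbf 1a')M_t .$$

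Then $a'z>0$ and $a'M_t=a_r$. As $t\to0$, we have $M_t\to I_n$ and $\hat C_t\to\hat C$. For small $t$,

$$w\hat C_t=ta_r\in\hat K,\qquad \hat C_t(M_t^{-1}z)=\hat Cz+t(a'z)\mathbf 1>0,$$

so $\hat C_t\in\mathcal E$. For the last statement, take $z\neq0$ with $\hat Cz=0$ and choose its sign so that $a_rz\ge0$. □

The following theorem shows that $k\le n$ is the range in which Theorem 1 survives. Beyond it, the single modified objective must be replaced by $k-n+1$ objectives, even if we only want a solution within a bounded factor of the optimum.

**Theorem 2**

(i) *If $k\le n$, then every $\hat C$ with $\hat x\in S_{we}(\hat C)$ is admissible, and $\nu^*=\rho^*$.*

(ii) *If $k>n$, then some admissible matrix of cost at most $(k-n+1)\nu^*$ differs from $C$ in at most $k-n+1$ rows.*

(iii) *For all $k>n\ge2$ and $M\ge1$, there is an instance with $\nu^*>M\rho^*$ in which every admissible matrix of cost at most $M\nu^*$ differs from $C$ in at least $k-n+1$ rows.*

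*Proof* (i) If $\hat C$ is not trivial, it lies in $\mathcal E$. Otherwise $\operatorname{rank}\hat C<k\le n$, and Lemma 2 applies.

(ii) Let $\hat C\in\mathcal E$, and let $w\in W$ satisfy $w\hat C\in\hat K\setminus\{0\}$. Choose a $(k-n)$-dimensional subspace $U$ of the left kernel of $\hat C$. It does not meet $W$. Let the $k-n+1$ rows of $\Lambda$ be a basis of $U+\mathbb Rw$.

We use the standard maximal determinant argument (see, e.g., [2]). Choose a set $J$ of $k-n+1$ columns maximizing $|\det\Lambda_J|$, and change the basis so that $\Lambda_J$ is the identity. By Cramer's rule, all entries of $\Lambda$ then lie in $[-1,1]$.

Let $\tilde C$ agree with $C$ outside the rows $J$, and let its rows in $J$ be $C_J+\Lambda(\hat C-C)$. Its cost is at most $(k-n+1)\|C-\hat C\|$, and $\Lambda\tilde C=\Lambda\hat C$. Hence $w\tilde C\in\hat K$, and $U$ lies in the left kernel of $\tilde C$. If $\operatorname{rank}\tilde C<n$, then $\tilde C$ is admissible by Lemma 2. Otherwise its left kernel equals $U$, so $\tilde C\in\mathcal E$. Apply this construction to a minimizing sequence in $\mathcal E$ and pass to a convergent subsequence.

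(iii) Let $0<\epsilon<1/(4kM)$, $S=\{x\mid x_n\ge0\}$ and $\hat x=0$. With unit row vectors $e_i$, put

$$c_i=e_i-\epsilon e_n\ \ (i<n),\qquad c_n=-\sum_{i<n}e_i-\epsilon e_n,\qquad c_i=-\epsilon^2e_n\ \ (i>n).$$

The point $e_n^T$ dominates $\hat x$. Setting the last row to zero gives $\rho^*\le\epsilon^2$. Setting the last column to zero gives a trivial matrix of rank $n-1$, so $\nu^*\le k\epsilon$.

Let $\hat C$ be admissible with cost $t\le M\nu^*<1/4$, and write $t_i=\|c_i-\hat c_i\|_p$. Take $z$ as in (2) with $\|z\|_q=1$. Then $z_n\ge0$ and $c_iz\ge-t_i$. It follows that $z_i\ge-t_i$ for $i<n$ and $\sum_{i<n}z_i\le t_n$. Therefore $\sum_{i<n}|z_i|\le2t$, and $z_n\ge1-2t>1/2$.

Every row $i>n$ now has $c_iz<0$, so it has been modified. Moreover,

$$\sum_{i\le n}t_i\ge-\sum_{i\le n}c_iz=n\epsilon z_n>\epsilon .$$

So one of the first $n$ rows has been modified as well. For an optimal $\hat C$ we obtain $\nu^*>\epsilon>M\rho^*$. □

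### 4.2 Lower bounds

Let $L$ be the binary encoding length of a rational instance. An algorithm has *ratio* $r$ if it returns a number between $\nu$ and $r\nu$, where $\nu$ is the value of the instance.

A ratio of $2^{O(L)}$ is available on all feasible instances of (1) without any optimization. Scaling a feasible matrix towards zero gives $\nu(x')\le\|C\|$. On the other hand, the system $Cz\le-\mathbf 1$, $a_rz\ge0$ $(r\in I(\hat x))$ is solvable, and by Cramer's rule it has a solution with $\|z\|_q\le2^{O(L)}$. If $w\in W$ and $w\hat C\in\hat K$, then

$$0\le w\hat Cz\le-1+\|C-\hat C\|\,\|z\|_q,$$

so $\nu(x')\ge2^{-O(L)}$. We show that polynomial-time algorithms can hardly do better.

**The source problem.** We are given an even integer $T$ and $d\ge2$ non-empty sets $D_1,\dots,D_d$ of even integers in $[2,T]$. A *solution* is a choice of $\alpha_l\in D_l$ with $\sum_l\alpha_l=T$.

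SUBSET SUM with $t$ positive items and target $T_0$ reduces to this problem. Split the items evenly into $d$ groups and put $T=2d+2T_0$. Let $D_l$ consist of the numbers $2+2\theta$, where $\theta\le T_0$ is a subset sum of group $l$. For $d=t$ this is a polynomial reduction, so the source problem is NP-hard. In general, $|D_l|\le2^{\lceil t/d\rceil}$.

Put

$$\Omega=\{(l,\alpha)\mid\alpha\in D_l\text{ or }\alpha-1\in D_l\},\qquad N=|\Omega|\ge2d,\qquad \mu=\frac1{4NT},\qquad\kappa=\mu^5 .$$

For $\lambda\in\mathbb R^\Omega$ define

$$f_l(\lambda)=\sum_\alpha\lambda_{l\alpha},\qquad s_l(\lambda)=\sum_\alpha\alpha\lambda_{l\alpha},\qquad y(\lambda)=\sum_{l,\alpha}\alpha^2\lambda_{l\alpha}.$$

Let $g_1,\dots,g_{N+d+1}$ be the affine functions

$$\lambda_{l\alpha}\ \ ((l,\alpha)\in\Omega),\qquad 1-f_l(\lambda)\ \ (l=1,\dots,d),\qquad T-\sum_ls_l(\lambda),$$

and let $P$ be the polytope on which all of them are non-negative. Finally, let $\varphi$ be the sum of all the $g_i$ other than the coordinates $\lambda_{l\alpha}$ with even $\alpha$.

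The next lemma says that a solution gives an optimal point on the face $\varphi=0$ of $P$. If there is no solution, then $y$ can be decreased near that face without changing any $s_l$.

**Lemma 3**

(i) *Let $(\alpha_l)$ be a solution, let $\lambda^*$ be the incidence vector of the pairs $(l,\alpha_l)$, and put $\psi=y-2\sum_l\alpha_ls_l+\sum_l\alpha_l^2$. Then $\lambda^*\in P$ and $\varphi(\lambda^*)=0$. The function $\psi$ is a non-negative combination of the $g_i$, and $\lambda^*$ is its only zero in $P$.*

(ii) *Suppose that there is no solution, that $g_i(\lambda)\ge-\mu^2$ for all $i$, and that $\varphi(\lambda)\le\mu^2$. Then there is $u\in\mathbb R^\Omega$ such that, for all $l$ and $i$,*

$$\|u\|_1=2,\qquad s_l(u)=0,\qquad y(u)\le-1,\qquad g_i(\lambda+\mu u)\ge\min\{0,g_i(\lambda)\}.$$

*Proof* (i) The first two statements follow by substitution. The others follow from

$$\psi(\lambda)=\sum_{l,\alpha}(\alpha-\alpha_l)^2\lambda_{l\alpha}+\sum_l\alpha_l^2\,(1-f_l(\lambda)).$$

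(ii) The sum $\varphi$ has at most $N+1$ terms, so each has absolute value at most $(N+1)\mu^2\le\mu$ at $\lambda$. Suppose that for each $l$ at most one even $\alpha$ has $\lambda_{l\alpha}\ge\mu$. We can then choose $\alpha_l\in D_l$ such that $|\lambda_{l\alpha}|\le\mu$ for all $\alpha\ne\alpha_l$. The identity

$$\sum_l\alpha_l-T=\sum_l\alpha_l(1-f_l(\lambda))+\sum_{l,\alpha}(\alpha_l-\alpha)\lambda_{l\alpha}-\Big(T-\sum_ls_l(\lambda)\Big)$$

bounds the absolute value of the integer on the left by $(dT+NT+1)\mu<1$. So $(\alpha_l)$ is a solution, a contradiction.

Hence there are $l$ and even $\alpha<\alpha'$ with $\lambda_{l\alpha},\lambda_{l\alpha'}\ge\mu$. Put $\theta=1/(\alpha'-\alpha)$, and let the non-zero entries of $u$ be

$$u_{l,\alpha+1}=1,\qquad u_{l\alpha}=-(1-\theta),\qquad u_{l\alpha'}=-\theta .$$

All the functions $f_1,\dots,f_d,s_1,\dots,s_d$ vanish at $u$, and $y(u)=1-(\alpha'-\alpha)\le-1$. The only $g_i$ that decrease along $u$ are $\lambda_{l\alpha}$ and $\lambda_{l\alpha'}$, and these are still non-negative at $\lambda+\mu u$. □

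**The gap.** Each of the two reductions below has a parameter $\delta=2^{-R}\le\mu^7$. It produces an instance whose value $\nu$ satisfies

$$\nu\le\mu^{-2}\delta^2\ \text{ if there is a solution},\qquad \nu\ge\kappa\delta\ \text{ if there is none}.\tag{3}$$

The instance has $O(N^2)$ entries. Each is a rational of $O(\log(NT))$ bits multiplied by $\delta^i$, where $-1\le i\le2$. Thus $L\le BR$ for an integer $B\ge7\log_2(1/\mu)$ that is polynomial in $N+\log T$ and independent of $R$.

For fixed $0<\varepsilon<1$, take $R=B^{\lceil2/\varepsilon\rceil}$. The reduction then runs in polynomial time, and

$$L^{1-\varepsilon}\le BR^{1-\varepsilon}\le R/B<R-B\le\log_2(\mu^7/\delta).$$

The quotient of the two bounds in (3) is $\mu^7/\delta$. So an algorithm with ratio $2^{L^{1-\varepsilon}}$ decides the source problem.

The first reduction concerns the exclusion of trivial matrices. Its second consequence uses the exponential time hypothesis (ETH), which states that, for some constant $c>0$, 3-SAT with $t$ variables cannot be solved in time $O(2^{ct})$.

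**Theorem 3** *Fix $1\le p\le\infty$ and $0<\varepsilon<1$. The following hold even if $S$ is a half-space.*

(i) *It is NP-hard to approximate $\nu^*$ with ratio $2^{L^{1-\varepsilon}}$.*

(ii) *Under ETH, there is $\gamma>0$ such that, for every sufficiently large fixed integer $\Delta$, no algorithm achieves this ratio in time $O(L^{\gamma\Delta})$ on the instances with $k-n\le\Delta$.*

*Proof* For an affine function $g(\lambda)=g^0+g^1\lambda$, write $g(z_0,\lambda)=g^0z_0+g^1\lambda$ and define the row $[g]=(\delta g^0,g^1)$. For $z=(z_0,\delta\lambda)$ we then have $[g]z=\delta g(z_0,\lambda)$.

Put $h_l=1+2Ts_l-y$. The instance has $\hat x=0$ and $S=\{x\mid ax\ge0\}$ with $a=[-\varphi]$. The rows of $C$ are

$$[g_i]\quad(i=1,\dots,N+d+1),\qquad\qquad\delta[h_l]\quad(l=1,\dots,d).$$

Thus $n=N+1$ and $k-n=2d$. At a sufficiently small $\lambda>0$, all of $g_i$, $h_l$ and $\varphi$ are positive. The point $-(1,\delta\lambda)$ is then feasible and dominates $\hat x$. We now prove (3).

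*Suppose that there is a solution.* Replace each $h_l$ by $\hat h_l=h_l-h_l(\lambda^*)$, and call the resulting matrix $\hat C$. Only the first entries of the last $d$ rows change, and the cost is at most $3dT^2\delta^2\le\mu^{-2}\delta^2$.

The functions $\sum_l(\alpha_l/T)\hat h_l$ and $-\psi$ have the same linear part and both vanish at $\lambda^*$, so they are equal. By Lemma 3(i), some convex combination of the rows of $\hat C$ is zero. Hence $\hat x\in S_{we}(\hat C)$. For $z=(1,\delta\lambda^*)$ we have $\hat Cz\ge0$ and $az=0$, so $\hat C$ is admissible by Lemma 2.

*Suppose that there is no solution,* and that some $\hat C\in\mathcal E$ has cost at most $\kappa\delta$. Write its rows as $[\tilde g_i]$ and $\delta[\tilde h_l]$. All coefficients of $\tilde g_i-g_i$, and all linear coefficients of $\tilde h_l-h_l$, have absolute value at most $\kappa$. We need no bound on the constant terms of the $\tilde h_l$.

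Let $(z_0,\lambda)\ne0$ satisfy $\tilde g_i(z_0,\lambda)\ge0$ for all $i$, and put $H=|z_0|+\|\lambda\|_1$. Then $g_i(z_0,\lambda)\ge-\kappa H$. So every coordinate of $\lambda$ is at least $-\kappa H$, and their sum is at most $dz_0+d\kappa H$. This gives

$$\|\lambda\|_1\le dz_0+(d+2N)\kappa H\le dz_0+H/2,$$

that is, $H\le2(|z_0|+dz_0)$. Consequently,

$$z_0>0,\qquad H\le2Nz_0.\tag{4}$$

Consider the set

$$\Gamma=\{\lambda\mid\tilde g_i(\lambda)\ge0\text{ for all }i,\ \ \tilde h_l(\lambda)\ge0\text{ for all }l\}.$$

Since $\hat C$ is not trivial, $\hat Cz>0$ for some $z$. By (4), $\Gamma$ is therefore non-empty and compact, and its points satisfy $1+\|\lambda\|_1\le2N$ and $g_i(\lambda)\ge-2N\kappa\ge-\mu^2$. Lemma 1 gives $w\hat C=\beta a$ for some $w\in W$ and $\beta\ge0$, and non-triviality gives $\beta>0$. Multiplying by $(1,\delta\lambda)$ shows that $\varphi\le0$ on $\Gamma$.

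Let $\lambda$ maximize $\sum_l\tilde h_l$ over $\Gamma$, and take $u$ from Lemma 3(ii). The point $\lambda^\circ=\mu\mathbf 1$ satisfies $g_i(\lambda^\circ)\ge\mu$ for all $i$. Put

$$\lambda'=(1-\mu^3)(\lambda+\mu u)+\mu^3\lambda^\circ .$$

Then $g_i(\lambda')\ge\mu^4-2N\kappa$ and $1+\|\lambda'\|_1\le3N$. Since $N\mu\le1/8$, we obtain

$$\tilde g_i(\lambda')\ge\mu^4-5N\kappa\ge0 .$$

Next, $\lambda'-\lambda=\mu u+\mu^3(\lambda^\circ-\lambda-\mu u)$, and the vector in parentheses has $\ell_1$-norm at most $3N$. The linear part of $\tilde h_l$ is at least $1-2\kappa$ at $u$, and its coefficients have absolute value at most $4T^2$. Hence, for every $l$,

$$\tilde h_l(\lambda')-\tilde h_l(\lambda)\ge\mu(1-2\kappa)-12NT^2\mu^3=\mu\Big(1-2\kappa-\frac3{4N}\Big)>0 .$$

So $\lambda'\in\Gamma$, contradicting the maximality of $\lambda$. This proves (3) and part (i).

For part (ii), we use a standard consequence of ETH, obtained from the sparsification lemma [10] and the usual reduction from 3-SAT. There is $\eta>0$ such that SUBSET SUM with $t$ items of $O(t)$ bits cannot be solved in time $O(2^{\eta t})$.

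Our reduction takes time $O((N+\log T)^\zeta)$, where $\zeta$ depends only on $\varepsilon$. For fixed $\Delta\ge4$, take $d=\lfloor\Delta/2\rfloor\ge\Delta/3$. Then $k-n\le\Delta$ and $N+\log T=O(2^{t/d})$, so $L=O(2^{\zeta t/d})$. An algorithm as in (ii) would solve SUBSET SUM in time $O(2^{\zeta t/d}+2^{3\gamma\zeta t})$. This is impossible for $\gamma=\eta/(3\zeta)$ and $d\ge\zeta/\eta$. □

By Theorem 2(i), that reduction needs more objectives than variables. When $x'$ lies on the boundary, the functions $g_i$ can be moved from the criteria matrix into the constraints. The next theorem uses this to show that Proposition 1 does not extend to two objectives, even approximately.

**Theorem 4** *Fix $1\le p\le\infty$ and $0<\varepsilon<1$. For $k=2$ and a boundary point $x'$, it is NP-hard to approximate $\nu(x')$ with ratio $2^{L^{1-\varepsilon}}$. This holds even if Problem (1) is feasible and both $\hat x$ and $x'$ are dominated under $C$.*

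*Proof* Write the variables as $x=(x_0,v)$, where $v=(z_0,\xi,\delta\lambda)\in\mathbb R\times\mathbb R^d\times\mathbb R^\Omega$. With the homogeneous notation of the previous proof, let

$$V=\{v\mid g_i(z_0,\lambda)\ge0\text{ for all }i,\ \ 0\le\xi_l\le s_l(\lambda)\text{ for all }l\}.$$

This cone has non-empty interior and is generated by the polytope $V_1=\{v\in V\mid z_0=1\}$. Define a linear function $F$ and a row $c$ by

$$F(v)=\tfrac12\mu^2z_0-\varphi(z_0,\lambda),\qquad cv=\delta^2(y(\lambda)-z_0).$$

The instance is

$$S=\{(x_0,v)\mid v\in V,\ x_0\ge F(v)\},\qquad\hat x=(0,0),\qquad x'=(1,0),$$

with objectives $c_1=(1,c)$ and $c_2=(-1,c)$. The cone $S$ is pointed, so some linear function is positive on $S\setminus\{0\}$. Using it for both objectives shows that (1) is feasible.

Consider any matrix with rows $\theta_1(1,\bar c_1)$ and $\theta_2(-1,\bar c_2)$, where $\theta_1,\theta_2>0$. A direction $(x_0,v)$ decreases both objectives exactly when $\bar c_2v<x_0<-\bar c_1v$. The cones of feasible directions at $x'$ and $\hat x$ are $\mathbb R\times V$ and $S$, respectively. Therefore:

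(a) $x'$ is dominated if and only if some $v\in V_1$ has $(\bar c_1+\bar c_2)v<0$;

(b) $\hat x$ is dominated if and only if some $v\in V_1$ has $(\bar c_1+\bar c_2)v<0$ and $F(v)<-\bar c_1v$.

Taking $v=(1,0,0)$ shows that both points are dominated under $C$. We again prove (3).

*Suppose that there is a solution.* By Lemma 3(i) and compactness, there is $0<\omega\le\mu^2/4$ such that $\varphi(\lambda)\le\mu^2/4$ whenever $\lambda\in P$ and $\psi(\lambda)<\omega$. In both objectives, replace $c$ by the row $\hat c$ given by

$$\hat cv=\delta^2\Big(y(\lambda)-2\sum_l\alpha_l\xi_l+\Big(\sum_l\alpha_l^2-\omega\Big)z_0\Big).$$

Only the coefficients of $z_0$ and $\xi$ change, and the cost is at most $2(T+1)^2\delta^2\le\mu^{-2}\delta^2$.

On $V_1$ we have $\hat cv\ge\delta^2(\psi(\lambda)-\omega)$, with equality if $\xi_l=s_l(\lambda)$ for all $l$. Taking $\lambda=\lambda^*$ in (a) shows that $x'$ is dominated. If $v\in V_1$ and $\hat cv<0$, then $0\le\psi(\lambda)<\omega$, and so $F(v)\ge\mu^2/4\ge\omega\ge-\hat cv$. By (b), $\hat x$ is weakly efficient.

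*Suppose that there is no solution.* Let $\hat C$ have cost at most $\kappa\delta$ and leave $x'$ dominated. Its rows have the form above with $\theta_i\ge1/2$, and each entry of $\theta_i\bar c_i-c$ has absolute value at most $\kappa\delta$. Let $v=(1,\xi,\delta\lambda)$ minimize $(\bar c_1+\bar c_2)v$ over $V_1$. By (a), the minimum is negative.

If $\varphi(\lambda)\le\mu^2$, take $u$ from Lemma 3(ii) and put $v'=(0,0,\delta u)$. Then $v+\mu v'\in V_1$ and

$$\theta_i\bar c_iv'\le\delta^2(y(u)+2\kappa)<0\qquad(i=1,2),$$

which contradicts minimality. Hence $\varphi(\lambda)>\mu^2$, and $F(v)<-\mu^2/2$.

On $V_1$ we have $0\le y(\lambda)\le T(T+1)$ and $\|v\|_1\le1+T+d$. Since $\delta\le\mu^7$,

$$|\bar c_1v|\le2\delta^2T(T+1)+2\kappa\delta(1+T+d)<\mu^2/2 .$$

By (b), $\hat x$ is dominated, so $\hat C$ is not feasible for (1). This proves (3). □

Both proofs use only that the cost lies between the largest absolute entry of $C-\hat C$ and the sum of its absolute entries. Theorems 3 and 4 therefore hold for the Frobenius and maximum row sum norms as well.

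### 4.3 Algorithm and a numerical example

We return to $\nu^*$ and assume $k>n\ge2$. The first phase of the algorithm keeps the non-trivial matrices among those of Theorem 1. The second phase searches the trivial admissible matrices by enumerating candidates for the vector $z$ in (2). For $z\ne0$ and $J\subseteq\{1,\dots,k\}$, let

$$\sigma(z,J)=\frac1{\|z\|_q}\Big(\sum_{i\in J}|c_iz|+\sum_{i\notin J}\max\{0,-c_iz\}\Big).$$

This is the least cost of achieving $\hat Cz\ge0$ with equality in the rows $J$. Step 2 attains it by the usual $\ell_p$-projection onto a hyperplane [11].

**Phase I:** Compute $C^1,\dots,C^k$. Test each for triviality by a linear program, and record the non-trivial ones.

**Phase II:**

Step 1: Build a set $Z$ as follows, treating each $r\in I(\hat x)$ in turn. If $c_1,\dots,c_k,a_r$ do not span $\mathbb R^n$, add one non-zero vector orthogonal to all of them. Otherwise, for every $n-1$ linearly independent vectors among them, take a non-zero common normal and its negative, and add those that satisfy $a_rz\ge0$.

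Step 2: For each $z\in Z$, choose a row $v$ with $vz=1$ and $\|v\|_p=1/\|z\|_q$. For each $J\supseteq\{i\mid c_iz=0\}$, form the matrix $C'$ with $c_i'=c_i-(c_iz)v$ if $i\in J$ or $c_iz<0$, and $c_i'=c_i$ otherwise.

Step 3: For each such pair $(z,J)$ and each $j\in J$, replace $c_j'$ by an $\ell_p$-nearest point of $\operatorname{cone}\{-c_i'\mid i\in J,\ i\ne j\}$, and record the resulting matrix.

Step 4: Return a recorded matrix of least cost.

**Theorem 5** *For $k>n\ge2$, the algorithm solves at most $5m(k+1)^{k-n+3}$ convex problems and returns an admissible matrix of cost at most $3\nu^*$.*

*Proof* The matrices recorded in Phase I lie in $\mathcal E$. Those recorded in Phase II are trivial and satisfy (2), so they are admissible.

We have $|Z|\le2m\binom{k+1}{k-n+2}$. Each $z\in Z$ is orthogonal to at least $n-2$ rows of $C$, which leaves at most $2^{k-n+2}$ choices of $J$. Since $2^t/t!\le2$ for all integers $t\geq 0$, Phase II solves at most $4mk(k+1)^{k-n+2}$ problems. Phase I solves $2k$, and the count follows.

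Let $\hat C$ be admissible with cost $\nu^*$. We first show that either Phase I records a matrix of cost $\nu^*$, or $\hat C$ can be chosen trivial. Suppose that $\hat C$ is not trivial. Take $w\in W$ with $w\hat C\in\hat K$, and let $w_j$ be its largest entry. Following [12], let $\tilde C$ arise from $C$ by adding $w(\hat C-C)/w_j$ to row $j$. Then $w\tilde C=w\hat C$, $\tilde c_j\in K_j$, and $\tilde C$ has cost at most $\nu^*$.

Move along the segment from $\hat C$ to $\tilde C$, and then along the segment from $\tilde C$ to $C^j$. By convexity, the cost stays at most $\nu^*$. The point $\hat x$ stays weakly efficient, because the product with $w$ is constant on the first segment and row $j$ stays in $K_j$ on the second. If the path contains no trivial matrix, then $C^j$ is recorded and has cost $\nu^*$. Otherwise it contains a first trivial matrix, since triviality is a closed condition. This matrix is a limit of members of $\mathcal E$, and it can replace $\hat C$.

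It remains to treat a trivial $\hat C$. Let $w\hat C=0$ with $w\ge0$ and $w_j=\max_iw_i=1$, and let $J_0$ be the support of $w$. Take $z$ and $r$ as in (2). Then $\hat c_iz=0$ for $i\in J_0$, and Hölder's inequality gives $\sigma(z,J_0)\le\nu^*$.

We claim that $\sigma(z',J_0)\le\sigma(z,J_0)$ for some $z'\in Z$. If $c_1,\dots,c_k,a_r$ do not span $\mathbb R^n$, then Step 1 supplies a vector with $\sigma=0$. Otherwise choose signs $\epsilon_i\in\{-1,1\}$ with $\epsilon_ic_iz\ge0$. The cone

$$\{x\mid a_rx\ge0,\ \ \epsilon_ic_ix\ge0\text{ for all }i\}$$

is pointed, and its extreme rays are generated by members of $Z$. Write $z=\sum_hz^h$ with non-zero vectors $z^h$ on these rays. The numerator of $\sigma(\cdot,J_0)$ is linear and non-negative on the cone, and $\|z\|_q\le\sum_h\|z^h\|_q$. Hence $\sigma(z,J_0)\ge\min_h\sigma(z^h,J_0)$, which proves the claim.

Let $J=J_0\cup\{i\mid c_iz'=0\}$. The matrix $C'$ formed for $(z',J)$ has cost $\sigma(z',J)=\sigma(z',J_0)\le\nu^*$. In Step 3, the vector $-\sum_{i\ne j}w_ic_i'$ is available as a replacement for $c_j'$. So that step adds at most

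$$\|wC'\|_p=\|w(C'-\hat C)\|_p\le\|C'-\hat C\|\le2\nu^*$$

to the cost, and the total is at most $3\nu^*$. □

For $p=1$ and $p=\infty$, all the convex problems are linear programs, and the running time is $L^{O(k-n)}$. By Theorem 3(ii), the order of this exponent is optimal under ETH, even if the factor 3 is relaxed to $2^{L^{1-\varepsilon}}$.

**Example 1** We use the data of [12, Example 1], where $p=2$ and

$$c_1=(-6,-1.5),\qquad c_2=(-3,0.5),\qquad c_3=(2,1.5).$$

The active constraints have normals $a_1=(-2,-1)$ and $a_2=(-3,-4)$.

*Phase I:* The costs of $C^1,C^2,C^3$ are $3/\sqrt5$, $4/\sqrt5$ and $4/\sqrt{17}$. So IMOLP returns $C^3$, whose third row is $\hat c_3=(38/17,\,19/34)$. Since $19c_1+51\hat c_3=0$, this matrix makes every feasible point weakly efficient, and it is discarded. The matrix $C^1$ has first row $(-5.4,-2.7)$. It is not trivial, because $C^1z>0$ for $z=(-3,5)^T$.

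*Phase II:* Up to positive scaling, $Z$ consists of $(1,-4)$, $(-1,-6)$, $\pm(-3,4)$, $\pm(-1,2)$ and $\pm(-4,3)$. The least value of $\sigma(z,J)$ over these vectors and all $|J|\ge2$ is $4/\sqrt5$, attained at $z=(-1,2)$ and $J=\{1,3\}$.

By the argument in the proof of Theorem 5, a trivial admissible matrix either costs at least $4/\sqrt5$ or has a zero row. A zero row costs at least $5/2$. Hence $C^1$ is optimal, and

$$\nu^*=3/\sqrt5\approx1.34,\qquad\rho^*=4/\sqrt{17}\approx0.97 .$$

Excluding trivial matrices changes both the optimal value and the objective that is modified. □

## 5 Conclusion

We examined how far the convex solution of inverse multi-objective linear programming extends when one point has to stay dominated. Trivial matrices can be excluded without changing the optimal value if $k\le n$. For $k>n$, a constant factor is achievable with $mk^{O(k-n)}$ convex problems, while a ratio of $2^{L^{1-\varepsilon}}$ is NP-hard in general. If the prescribed point lies on the boundary, that ratio is NP-hard already for two objectives.

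Our reductions use numbers encoded in binary, so they do not establish strong NP-hardness. We also leave open whether the factor 3 can be replaced by $1+\varepsilon$ when $k-n$ is fixed.
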